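# A Sharp Threshold for Learning Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov random field is a Markov random field seen through unknown, site-dependent channels, some of which may reveal nothing. We prove that the observed distribution can be learned in total variation, in polynomial time, on any given graph of bounded degree, whenever the hidden field has bounded susceptibility uniformly over external fields. No condition on rank, girth, treewidth or identifiability is needed. If the channels are well conditioned and the fields are bounded, the graph need not be given. For hidden Ising models with maximum degree $\Delta$ and couplings bounded by $\beta$, the result covers the entire regime $(\Delta-1)\tanh\beta<1$. We show that this is sharp: if one-way functions exist, polynomial-time learning is impossible whenever $(\Delta-1)\tanh\beta>1$, even with the graph given. For ferromagnets on $\mathbb Z^D$, the algorithm works at every temperature above the critical one.

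## 1 Introduction

Estimating a distribution whose dependencies pass through unobserved variables is a basic task of unsupervised learning. The standard undirected model for it is the hidden Markov random field, which includes hidden Markov chains, the image models of Geman and Geman (1984), and Boltzmann machines with hidden units. When all sites are observed exactly, fields of bounded degree can be learned at any fixed temperature (Bresler et al., 2008; Klivans and Meka, 2017). With hidden variables, the boundary of polynomial-time learning has not, to our knowledge, been located, even when the graph is given.

Earlier guarantees are mainly of two kinds. *Algebraic* methods invert moment equations. They need rank conditions, together with a chain, a tree, or conditionally independent views of the hidden variables (Mossel and Roch, 2006; Hsu et al., 2012; Chaganty and Liang, 2014). *Correlation-based* methods allow cycles. Anandkumar and Valluvan (2013) treat locally tree-like graphs, and Bresler et al. (2019) treat ferromagnets whose observed variables have small Markov blankets. The closest work is that of Moitra, Mossel and Sandon (2021). They learn high-temperature fields with unobserved sites on unknown graphs, with error $o(n)$ in transportation distance, and obtain stronger results for high girth. That paper and Bogdanov et al. (2008) also prove hardness results, but these do not give a matching temperature threshold.

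We locate the threshold without estimating the hidden parameters. Our learner fits each conditional probability of the observed variables by least squares, using features supported on small connected sets. Correlation decay alone would suggest conditioning on a ball of radius $O(\log(1/\eta))$ for accuracy $\eta$. A table over such a ball has quasi-polynomial size on the square lattice and size $\exp(\eta^{-\Omega(1)})$ on an expander. We show that $\mathrm{poly}(1/\eta)$ features suffice.

The argument has four ingredients:

- Bounded susceptibility makes all marginals stable under small *complex* perturbations of the model, on any graph of bounded degree (Lemma 4).
- By analytic continuation, each observed conditional probability is then uniformly close to a sum of functions of connected sets of logarithmic size (Proposition 5).
- Under informative channels, $2\times2$ minors of observed marginals bound the strength of each hidden bond and are summable over sites. They can therefore replace the graph (Lemma 7).
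- Above the threshold, known phase gadgets can be amplified from polynomial to exponential accuracy. This lets a hidden Ising model conceal a pseudorandom function (Lemma 10).

Our main result (Theorem 12) is that hidden Ising models on a given graph are learnable in polynomial time if $(\Delta-1)\tanh\beta<1$, and cryptographically hard to learn if $(\Delta-1)\tanh\beta>1$. The positive half is a case of Theorem 6, which holds for all finite alphabets. Theorem 8 extends it to unknown graphs.

Section 2 sets up the problem, and Section 3 fixes notation. Section 4 describes the estimator, and Section 5 gives the assumptions and two preliminary lemmas. Section 6 proves the structural results. Sections 7 and 8 contain the learning and hardness theorems. Limitations and further related work are in Section 9, and Section 10 closes the paper.

## 2 Problem Statement

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with maximum degree at most $\Delta$, and write $[q]=\{0,\dots,q-1\}$. The hidden configuration $H\in[q]^V$ has law

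$$\mu_\lambda(h)=\frac1Z\prod_{v\in V}\lambda_v(h_v)\prod_{uv\in E}B_{uv}(h_u,h_v). \tag{1}$$

Each *field* $\lambda_v$ is a probability vector, possibly with zero entries. Each *bond matrix* $B_{uv}$ has entries in $[e^{-b},e^b]$. The observation $X\in[d]^V$ has law

$$p(x)=\sum_h\mu_\lambda(h)\prod_{v\in V}O_v(x_v\mid h_v),$$

where the *channels* $O_v$ are arbitrary $d\times q$ column-stochastic matrices. A channel with constant output models an unobserved site. Fields, bonds and channels are all unknown. In an *Ising model* the hidden states are written $\pm1$ and $B_{uv}=\exp(\beta_{uv}h_uh_v)$.

A learner receives independent samples from $p$ and must output, in time $\mathrm{poly}(n,1/\varepsilon)$, a distribution $\hat p$ with $\mathbb E\,d_{\rm TV}(p,\hat p)\le\varepsilon$. Following Kearns et al. (1994), $\hat p$ is given as a *generator*, a circuit that samples from it, or as an *evaluator*, a circuit that computes its probabilities. Our algorithms provide both, and our hardness theorem excludes each.

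A *constant* may depend on $q,d,\Delta,b$ and on the parameters $\chi,\kappa$ introduced below. The learner knows these parameters.

## 3 Definitions

### 3.1 Pinnings and Influence

*Pinning* a site $u$ to a state $a$ means replacing $\lambda_u$ by the point mass $e_a$. For a partial assignment $\sigma$, let $Z^\sigma$ be the partition function with $\sigma$ pinned, and let $m_v^\sigma$ be the marginal at $v$. For an unpinned site $v$,

$$m_v^\sigma(a)=\lambda_v(a)\,Z^{\sigma,v\leftarrow a}/Z^\sigma. \tag{2}$$

The same formulas define marginals for complex fields and bonds, provided $Z^\sigma\ne0$. Complex marginals also sum to one.

**Definition (Influence).** For $u\ne v$, the influence of $u$ on $v$ is

$$\Psi(v,u)=\sup_\lambda\ \max_{a,a'}\ \bigl\|m_v^{u\leftarrow a}-m_v^{u\leftarrow a'}\bigr\|_1 .$$

The bonds are fixed, and the supremum is over all fields, including those that pin other sites.

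### 3.2 Bond Corrections

Replace each bond by

$$\frac{B_{uv}(a,a')\,B_{uv}(0,0)}{B_{uv}(a,0)\,B_{uv}(0,a')},$$

and absorb the removed factors into the fields. This changes neither the hidden law nor the influences. It replaces $b$ by at most $4b$ and changes field entries by constant factors. From now on, $b$ refers to this normalized model, in which

$$B_e=J+C_e,\qquad C_e(0,\cdot)=C_e(\cdot,0)=0, \tag{3}$$

where $J$ is the all-ones matrix. Splitting a bond in this way goes back to the Mayer expansion. As in Troyano Olivas et al. (2026), we regard a bond with zero correction as absent.

The *strength* of an edge is $w_e=\max_{a,a'}|C_e(a,a')|>0$. Its *level* $j_e$ is the least integer $j\ge1$ with $w_e\ge2^{-j}$.

### 3.3 Lengths and Clusters

**Definition (Admissible lengths).** Let $A,K\ge1$ be integers. A symmetric function $\ell$ from pairs of sites to $\{1,2,\dots,\infty\}$ is *$(A,K)$-admissible* if:

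- **(a)** for all $v$ and all finite $j$, at most $A2^j$ sites $u$ have $\ell(u,v)=j$;
- **(b)** every edge with $j_e\le K$ has $\ell(e)\le Aj_e$.

A *cluster at $i$* is the set of sites visited by a walk that starts at $i$ and has total $\ell$-length at most $2AK$. The walk may use any pair of finite length.

## 4 Objective Function

Fix a target site $i$ and a set $W\subseteq V\setminus\{i\}$. Let $\mathcal F_{i,W}$ be the linear span of the indicators $\mathbf 1\{x_{U\cap W}=y\}$, where $U$ ranges over clusters at $i$ and $y\in[d]^{U\cap W}$. Given samples $X^1,\dots,X^N$, we minimize, for each symbol $c\in[d]$,

$$\sum_{t=1}^N\Bigl(f(X^t_W)-\mathbf 1\{X^t_i=c\}\Bigr)^2\qquad\text{over }f\in\mathcal F_{i,W}. \tag{4}$$

This is a least-squares problem with $0/1$ data, so it can be solved exactly in time polynomial in $N$ and the number of indicators.

At an input $x_W$, clip the $d$ fitted values to $[0,1]$ and normalize them to sum to one. If all are zero, use the uniform distribution. Call the result $\hat p_i(\cdot\mid x_W)$. Its *prediction error* is

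$$\mathrm{err}(i,W)=\mathbb E\,\bigl\|\hat p_i(\cdot\mid X_W)-p(X_i=\cdot\mid X_W)\bigr\|_1,$$

with the expectation taken over the training data and an independent $X\sim p$.

The density estimate is $\hat p(x)=\prod_i\hat p_i(x_i\mid x_1,\dots,x_{i-1})$. It can be evaluated directly and sampled one coordinate at a time. Replacing the true conditionals by the fitted ones, from last to first, gives

$$\mathbb E\,d_{\rm TV}(p,\hat p)\le\frac12\sum_{i=1}^n\mathrm{err}\bigl(i,\{1,\dots,i-1\}\bigr). \tag{5}$$

## 5 Theoretical Framework

**Assumption 1 (Bounded susceptibility).** There is a constant $\chi\ge1$ such that $\sum_{u\ne v}\Psi(v,u)\le\chi$ for every $v$.

**Assumption 2 (Informative observations).** There is a constant $\kappa\in(0,1]$ such that every field entry is at least $\kappa$, and every $O_v$ has rank $q$ and smallest singular value at least $\kappa$.

Assumption 2 is used only when the graph is unknown. Assumption 1 involves only the bonds, and it holds in the standard high-temperature regimes.

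**Proposition 1 (Sufficient conditions).** *Assumption 1 holds, with $\chi$ independent of $n$, in each of the following cases.*

1. *Ising models with $|\beta_{uv}|\le\beta$ and $(\Delta-1)\tanh\beta<1$.*
2. *Ising models on finite subgraphs of $\mathbb Z^D$ with $0\le\beta_{uv}\le\beta<\beta_c(\mathbb Z^D)$.*
3. *Models with any $q$ and $\max_v\sum_{u:uv\in E}\tanh(\Gamma_{uv}/4)\le\alpha<1$, where*
$$\Gamma_{uv}=\max_{a,a',c,c'}\ \log\frac{B_{uv}(a,c)B_{uv}(a',c')}{B_{uv}(a,c')B_{uv}(a',c)}.$$

*Proof.* (1) Put $\theta=\tanh\beta$. By the construction of Weitz (2006), which applies to every two-state pairwise model, the marginal at $v$ equals the root marginal on the tree of self-avoiding walks from $v$, with the cycle-closing leaves pinned. Pinning $u$ pins one copy of $u$ for each self-avoiding walk from $v$ to $u$.

Flip these copies one at a time. On a tree, the spins along a path form a Markov chain whose transitions are proportional to $\exp(\beta_e hh'+gh')$ for some $g$. Each transition contracts total variation by $\frac12|\tanh(g+\beta_e)-\tanh(g-\beta_e)|\le\theta$. A copy at depth $k$ therefore contributes at most $2\theta^k$ to $\Psi(v,u)$, whatever the fields are. Hence

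$$\sum_u\Psi(v,u)\le2\sum_{k\ge1}\Delta(\Delta-1)^{k-1}\theta^k<\infty.$$

(2) Write $\langle\cdot\rangle_g$ for expectation under the additive external field $g$. Ding, Song and Sun (2023) prove that in a finite ferromagnet

$$\langle h_v\rangle_{g+f}-\langle h_v\rangle_{g-f}\le\langle h_v\rangle_f-\langle h_v\rangle_{-f}$$

for every $g$ and every $f\ge0$. Taking $f$ supported at $u$ and letting $f_u\to\infty$ gives $\Psi(v,u)\le2\langle h_uh_v\rangle_0$. By Griffiths' inequality, $\sum_u\langle h_uh_v\rangle_0$ is at most the susceptibility of $\mathbb Z^D$ at $\beta$. This is finite for $\beta<\beta_c$ (Aizenman et al., 1987).

(3) Changing $h_u$ multiplies the conditional law of $h_v$ given all other sites by a function whose maximum and minimum have ratio at most $e^{\Gamma_{uv}}$. This moves the law by at most $T_{vu}=\tanh(\Gamma_{uv}/4)$ in total variation. The comparison theorem of Dobrushin (1970) gives $\Psi(v,u)\le2\sum_{k\ge1}(T^k)_{vu}$, and the sum over $u$ is at most $2\alpha/(1-\alpha)$. ∎

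### 5.1 Basic Lemmas

**Lemma 2 (Number of features).** *If $\ell$ satisfies (a), then $\mathcal F_{i,W}$ is spanned by at most $2(4Ad)^{2AK}$ indicators. They can be listed in time polynomial in this bound and $n$.*

*Proof.* A total length $t$ splits into step lengths in at most $2^t$ ways. By (a), each splitting is realized by at most $A^t2^t$ walks from $i$. Summing over $t\le2AK$ gives at most $2(4A)^{2AK}$ walks, which can be listed by depth-first search. Each visits at most $2AK$ sites of $W$. ∎

**Lemma 3 (Regression error).** *Suppose that each function $x_W\mapsto p(X_i=c\mid x_W)$ is within $\xi$ of a member of $\mathcal F_{i,W}$, uniformly on the support of $X_W$. Then, for an absolute constant $c_1$,*

$$\mathrm{err}(i,W)\le2d\left(\frac{c_1(1+\log N)\dim\mathcal F_{i,W}}{N}+8\xi^2\right)^{1/2}.$$

*Proof.* We use Theorem 11.3 of Györfi et al. (2002). For responses in $[0,1]$, it bounds the expected squared $L^2$ error of truncated least squares over a linear space $\mathcal F$ by $c_1(1+\log N)\dim\mathcal F/N$ plus eight times the best squared $L^2$ error in $\mathcal F$. Clipping to $[0,1]$ instead of $[-1,1]$ can only reduce the error. Apply this to each symbol and use Cauchy–Schwarz. Finally, normalizing a nonnegative vector at most doubles its $\ell_1$ distance from any probability vector. ∎

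## 6 Properties of the Hidden Field

### 6.1 Stability under Complex Perturbations

**Lemma 4 (Complex stability).** *Under Assumption 1 there is a constant $\delta\in(0,1)$ with the following property. Take any fields $\lambda$, and perturb each entry of the fields and bonds by a complex number of modulus at most $\delta$. Then the perturbed partition function is nonzero, and every perturbed marginal satisfies $\|\tilde m_v\|_1\le2$.*

*Proof.* Let $R=\lceil8\chi\rceil$, $M=(\Delta+1)^R$ and $\rho=1/(2M)$, so that $(1+\rho)^M<2$. Tildes denote perturbed quantities. Pinned fields are never perturbed.

**Choice of a sphere.** The spheres of radii $1,\dots,R$ around a site $v$ are disjoint. One of them, possibly empty, is therefore a set $S_v$ with

$$\sum_{u\in S_v}\Psi(v,u)\le\chi/R\le\tfrac18. \tag{6}$$

The sphere and its interior together contain at most $M$ sites.

Suppose that a pinning $\sigma$ includes all of $S_v$. The partition function then factors into an interior and an exterior part, and the exterior part cancels from the marginal at $v$. What remains is a ratio of polynomials of bounded size in the interior weights. Its unperturbed denominator is at least $e^{-b\Delta M}$, because the fields are probability vectors. We can thus fix a constant $\delta\le\min\{1/(2q),e^{-b}/2\}$ so small that

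$$\|\tilde m_v^\sigma-m_v^\sigma\|_1\le\rho/8\qquad\text{whenever $\sigma$ pins $S_v$ and }\tilde Z^\sigma\ne0. \tag{7}$$

**A self-improving bound.** Multiply the perturbation by $s\in[0,1]$. Call $s$ *good* if, for all pinnings $\sigma$ and all sites $v$,

$$\tilde Z^\sigma\ne0\qquad\text{and}\qquad\|\tilde m_v^\sigma-m_v^\sigma\|_1\le\rho.$$

We claim that at a good $s$ the second bound holds with $\rho/2$.

Fix $\sigma$ and an unpinned site $v$, and let $u_1,\dots,u_k$ be the unpinned sites of $S_v$. For an assignment $\tau$ to these sites, set

$$\tilde P(\tau_{\le j})=\prod_{l\le j}\tilde m_{u_l}^{\sigma,\tau_{<l}}(\tau_l),\qquad F_j=\sum_{\tau_{\le j}}\tilde P(\tau_{\le j})\,m_v^{\sigma,\tau_{\le j}}.$$

Goodness gives $\sum_{\tau_{\le j}}|\tilde P(\tau_{\le j})|\le(1+\rho)^j<2$. We have $F_0=m_v^\sigma$. Equation (2) gives $\tilde m_v^\sigma=\sum_\tau\tilde P(\tau)\tilde m_v^{\sigma,\tau}$, so (7) implies $\|\tilde m_v^\sigma-F_k\|_1\le\rho/4$. Moreover,

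$$F_j-F_{j-1}=\sum_{\tau_{<j}}\tilde P(\tau_{<j})\sum_a\bigl(\tilde m_{u_j}^{\sigma,\tau_{<j}}-m_{u_j}^{\sigma,\tau_{<j}}\bigr)(a)\;m_v^{\sigma,\tau_{<j},u_j\leftarrow a}.$$

The coefficients in the inner sum add up to zero. We may therefore subtract $m_v^{\sigma,\tau_{<j},u_j\leftarrow0}$ from its last factor, which yields $\|F_j-F_{j-1}\|_1\le2\rho\,\Psi(v,u_j)$. By (6), these terms sum to at most $\rho/4$. This proves the claim.

**Continuity.** The value $s=0$ is good. There are finitely many pinnings, so the claim shows that the good set is open in $[0,1]$.

To see that it is closed, take a good $s$, an unpinned $v$, and a state $a$ with $\lambda_v(a)\ge1/q$. Equation (2) gives $|\tilde Z^\sigma|\ge|\tilde Z^{\sigma,v\leftarrow a}|/(4q)$. Repeating until all sites are pinned,

$$|\tilde Z^\sigma|\ge(4q)^{-n}(e^{-b}/2)^{|E|}.$$

This bound does not depend on $s$, so every limit of good values is good. Hence $s=1$ is good, and the lemma follows. ∎

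### 6.2 Approximation by Clusters

**Proposition 5 (Cluster approximation).** *Under Assumption 1 there are constants $c_2,c_3>0$ with the following property. If $\ell$ is $(A,K)$-admissible, then for all $i$, $W$ and $c$ there is $f\in\mathcal F_{i,W}$ with*

$$|p(X_i=c\mid x_W)-f(x_W)|\le c_2e^{-c_3K}\qquad\text{whenever }p(x_W)>0.$$

*Proof.* Given $X_W=x_W$, the hidden configuration has law $\mu_{\lambda^x}$. Here $\lambda^x_v\propto\lambda_v\,O_v(x_v\mid\cdot)$ for $v\in W$, and $\lambda_v^x=\lambda_v$ otherwise.

**Interpolation.** Fix a positive integer $j_0$ with $2^{2-j_0}\le\delta$, and set $k_e=\max\{0,j_e-j_0\}$. For $z\in\mathbb C$, consider the model with

$$\text{fields }\ (1-z)e_0+z\lambda_v^x\qquad\text{and bonds }\ J+z^{k_e}C_e.$$

Let $\tilde m_i$ be its marginal at $i$, and put $g(z)=\sum_aO_i(c\mid a)\tilde m_i(a)$. Then $g(1)=p(X_i=c\mid x_W)$.

Let $\Omega$ be the open $\delta$-neighborhood of $[0,1]$ in $\mathbb C$. If $|z-t|<\delta$ with $t\in[0,1]$, the fields are entrywise within $\delta$ of the probability vectors $(1-t)e_0+t\lambda^x_v$. A bond with $k_e=0$ equals $B_e$. A bond with $k_e\ge1$ has $w_e<2^{1-j_e}$, and since $|z|\le2$, it differs from $B_e$ by at most $2^{k_e+1}w_e\le\delta$. By Lemma 4, $g$ is holomorphic on $\Omega$ and $|g|\le2$ there.

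**Locality of the coefficients.** Write $g(z)=\sum_tg_t(x_W)z^t$ near zero. We claim that $g_t\in\mathcal F_{i,W}$ for $t\le K/j_0$.

Use a separate variable $z_v$ in each field, and a separate variable $y_e$ in place of $z^{k_e}$ for each edge with $k_e\ge1$. The partition function equals one at the origin, so the resulting function has a power series there. Consider a nonconstant monomial whose variables are exactly $\{z_v:v\in U\}$ and $\{y_e:e\in F\}$. Its coefficient is unchanged when all other variables are set to zero.

Setting $y_e=0$ deletes the edge $e$. Setting $z_v=0$ pins $v$ to state $0$, which by (3) deletes all edges at $v$. The remaining model lives on $U$, with edge set

$$E'=\{e\in E:\ e\subseteq U,\ \text{and }k_e=0\text{ or }e\in F\}.$$

If $i\notin U$, the marginal at $i$ is constant. Otherwise it depends only on the variables in the component of $i$. The coefficient therefore vanishes unless $i\in U$ and $(U,E')$ is connected. It depends on $x$ only through $x_{U\cap W}$.

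Substituting $z_v=z$ and $y_e=z^{k_e}$ turns the monomial into $z^t$ with $t\ge|U|+\sum_{e\in F}k_e$. If $t\le K/j_0$, any spanning tree $T$ of $(U,E')$ satisfies

$$\sum_{e\in T}j_e\le j_0\sum_{e\in T}(1+k_e)\le K.$$

By (b), $T$ has $\ell$-length at most $AK$. A walk from $i$ that traverses each edge of $T$ twice shows that $U$ is a cluster. This proves the claim.

**Continuation to $z=1$.** Let $\varphi$ be a conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$. After a rotation, $\varphi(r)=1$ for a constant $r\in(0,1)$. Write $g(\varphi(z))=\sum_t\bar g_tz^t$.

Cauchy's estimate gives $|\bar g_t|\le2$. Since $\varphi(0)=0$, each $\bar g_t$ is a linear combination of $g_0,\dots,g_t$ with coefficients that do not depend on $x$. Therefore $f=\sum_{t\le K/j_0}\bar g_tr^t$ belongs to $\mathcal F_{i,W}$, and

$$|g(1)-f|\le\frac{2r^{K/j_0}}{1-r}.\qquad∎$$

## 7 Learning under Bounded Susceptibility

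### 7.1 Known Graph, Arbitrary Channels

**Theorem 6 (Known graph).** *Suppose that Assumption 1 holds and that $G$ is given. The fields and channels may be arbitrary.*

1. *For every $i$ and $W$, the estimator (4) achieves $\mathrm{err}(i,W)\le\eta$ from $\mathrm{poly}(1/\eta)$ samples, a number independent of $n$.*
2. *The estimate $\hat p$ achieves $\mathbb E\,d_{\rm TV}(p,\hat p)\le\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ samples and time.*

*Proof.* Set $\ell=1$ on the edges of the given graph and $\ell=\infty$ elsewhere. This is $(\Delta,K)$-admissible for every $K$. By Proposition 5, some $K=O(\log(2/\eta))$ gives approximation error $\xi\le\eta/(8d)$. By Lemma 2, there are $\mathrm{poly}(1/\eta)$ features. Lemma 3 now gives part 1. Part 2 follows from (5) with $\eta=\varepsilon/n$. ∎

### 7.2 Unknown Graph, Informative Channels

The hidden graph need not be identifiable from noisy observations (Bresler et al., 2008). We only need admissible lengths, and these can be estimated.

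For $u\ne v$, a set $S\subseteq V\setminus\{u,v\}$ with $|S|\le\Delta$, and subsets $I_s\subseteq[d]$, form the $d\times d$ matrix

$$P(c,c')=\Pr\bigl(X_u=c,\ X_v=c',\ X_s\in I_s\text{ for all }s\in S\bigr).$$

Let $\gamma(u,v)$ be the largest absolute value of a $2\times2$ minor of any such matrix. It is symmetric in $u$ and $v$.

**Lemma 7 (Observable bond strength).** *For all $u\ne v$, $\gamma(u,v)\le\Psi(v,u)$. Under Assumption 2 there is a constant $c_0\in(0,1]$ such that $\gamma(u,v)\ge c_0w_{uv}$ for every edge $uv$.*

*Proof.* **Upper bound.** Conditioning on the events $X_s\in I_s$ changes only the fields. Each nonzero row of $P$ is a scalar in $[0,1]$ times a probability vector. That vector is obtained by applying $O_v$ to a mixture of the marginals $m_v^{u\leftarrow a}$ of the conditioned model. Any two such vectors $\nu,\nu'$ thus satisfy $\|\nu-\nu'\|_1\le\Psi(v,u)$. Their minors obey

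$$|\nu(c)\nu'(c')-\nu(c')\nu'(c)|=|\nu(c)(\nu'-\nu)(c')-\nu(c')(\nu'-\nu)(c)|\le\Psi(v,u).$$

**Lower bound.** Let $S$ consist of the neighbors of $u$ other than $v$. For functions $f_s:[d]\to\mathbb R$, define

$$P^f(c,c')=\mathbb E\Bigl[\mathbf 1\{X_u=c,X_v=c'\}\prod_{s\in S}f_s(X_s)\Bigr].$$

Each minor of $P^f$ is a quadratic form in each $f_s$ separately. A quadratic form $Q$ on $\mathbb R^d$ satisfies

$$Q(f)=\sum_cf_c^2Q(e_c)+\sum_{c<c'}f_cf_{c'}\bigl(Q(e_c+e_{c'})-Q(e_c)-Q(e_{c'})\bigr),$$

so $|Q(f)|\le2d^2\|f\|_\infty^2\max_I|Q(\mathbf 1_I)|$. Apply this one site at a time. If all $\|f_s\|_\infty\le1/\kappa$, every minor of $P^f$ is at most $(2d^2/\kappa^2)^\Delta\gamma(u,v)$ in absolute value.

Each channel $O_s$ has a left inverse $L_s$ with entries bounded by $1/\kappa$. Choose $f_s$ to be row $0$ of $L_s$, so that $\mathbb E[f_s(X_s)\mid H]=\mathbf 1\{H_s=0\}$. Then

$$\Pi=L_uP^fL_v^\top\qquad\text{has entries}\qquad\Pi(a,a')=\Pr(H_u=a,\ H_v=a',\ H_S=0).$$

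By the Cauchy–Binet formula, every minor of $\Pi$ is $O(\gamma(u,v))$.

All neighbors of $u$ except $v$ are fixed in this event. Hence $\Pi(a,a')$ equals $B_{uv}(a,a')$ times a function of $a$ times a function of $a'$. Using (3),

$$\Pi(0,0)\Pi(a,a')-\Pi(a,0)\Pi(0,a')=\Pi(a,0)\,\Pi(0,a')\,C_{uv}(a,a').$$

Every single-site conditional probability of the hidden field is at least $\kappa e^{-2b\Delta}$. The entries of $\Pi$ are therefore at least $(\kappa e^{-2b\Delta})^{\Delta+1}$. It follows that $w_{uv}=O(\gamma(u,v))$. ∎

**Theorem 8 (Unknown graph).** *Suppose that Assumptions 1 and 2 hold and that $G$ is unknown. Then prediction error $\eta$ is achievable from $\mathrm{poly}(1/\eta)\log n$ samples in polynomial time. The distribution $p$ can be learned to expected total variation error $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ samples and time.*

*Proof.* Choose $K$ as in Theorem 6 and let $\tau=c_02^{-K}/3$. The definition of $\gamma$ involves $O(n^{\Delta+2})$ event probabilities. By Hoeffding's inequality, $O(\tau^{-2}\log(n/\eta))$ samples estimate all of them within $\tau/4$, with probability at least $1-\eta$. On this event the plug-in estimates satisfy $|\hat\gamma-\gamma|\le\tau$.

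If $\hat\gamma(u,v)<2\tau$, set $\ell(u,v)=\infty$. Otherwise let $\ell(u,v)$ be the least $j\ge1$ with $\hat\gamma(u,v)\ge2^{-j}$. We check admissibility on the event above.

For (a), $\ell(u,v)=j$ implies $\Psi(v,u)\ge\gamma(u,v)\ge\hat\gamma(u,v)/2\ge2^{-j-1}$. By Assumption 1, this holds for at most $2\chi2^j$ sites $u$.

For (b), an edge with $j_e\le K$ has $\gamma(e)\ge c_02^{-j_e}\ge3\tau$. Thus $\hat\gamma(e)\ge\max\{2\tau,c_02^{-j_e-1}\}$, and $\ell(e)\le j_e+2+\log_2(1/c_0)$.

The lengths are therefore $(A,K)$-admissible for the constant $A=\lceil\max\{2\chi,\,3+\log_2(1/c_0)\}\rceil$. If (a) fails, which the learner can check, it outputs the uniform predictor. Otherwise it solves (4) on fresh samples. The proof of Theorem 6 applies, and the failure event adds at most $2\eta$ to the prediction error. Rescaling $\eta$ and applying (5) completes the proof. ∎

No lower bound on the bond strengths is needed, because weak bonds receive large lengths.

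**Remark 9 (Unknown graph and arbitrary channels).** The approximant in Proposition 5 is a sum of functions of at most $K$ coordinates. Using all such functions learns $p$ in time $n^{O(\log(n/\varepsilon))}$ under Assumption 1 alone.

Polynomial time is unlikely in that setting, because hidden variables can encode sparse noisy parities (Bresler et al., 2019; Moitra et al., 2021). For example, put states $(x_j,s_j)\in\{\pm1\}^2$ on an unknown cycle of $k$ sites, with bonds $1+\theta s_{j-1}s_jx_j$, and reveal only the $x_j$. With all other sites uniform, the observed law is $2^{-n}(1+\theta^k\prod_jx_j)$, and Proposition 1(3) applies for $\theta<1/2$. A polynomial-time learner with an evaluator would detect $k$-sparse noisy parities in time $2^{O(k)}\mathrm{poly}(n)$, whereas $n^{\Omega(k)}$ is conjectured to be necessary.

## 8 Hardness above the Threshold

In this section $\Delta\ge3$, $\theta=\tanh\beta$ and $(\Delta-1)\theta>1$. After decreasing $\beta$ slightly, we may assume that $e^\beta$ is rational.

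A *gadget* is a zero-field Ising model with couplings $\pm\beta$ and maximum degree at most $\Delta$, together with *terminals* of degree at most $\Delta-1$. Linking terminals $\tau,\tau'$ by a coupling $\pm\beta$ multiplies the weight by a constant times $1\pm\theta\tau\tau'$. Let $Q_m$ be the law of independent $\pm1$ spins of mean $m$, and let $\bar Q_m=(Q_m+Q_{-m})/2$.

### 8.1 Exponentially Accurate Gadgets

We use the phase gadgets introduced by Sly (2010) and extended by Sly and Sun (2014) and Galanis et al. (2016). The following is the zero-field Ising case of the "nearly-independent phase-correlated spins" of Cai et al. (2016), with the terminals taken on one side of their bipartite graph.

**Fact (Phase gadgets).** *There is $m\in(0,1)$, depending only on $\Delta$ and $\beta$, with the following property. For every $t$ and $\zeta>0$ there is a gadget with $t$ terminals and $\mathrm{poly}(t,1/\zeta)$ sites whose terminal law is a mixture of two laws, pointwise within a factor $1\pm\zeta$ of $Q_m$ and $Q_{-m}$ respectively.*

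The terminal law is invariant under a global spin flip. Averaging it with its flip shows that it equals $\rho\,\bar Q_m$ for an even function $\rho$ with $|\rho-1|\le\zeta$. The same is true on every subset of the terminals.

This accuracy is not enough for our reduction. The learner may draw far more than $1/\zeta$ samples, and could then detect the error. We first make the error exponentially small.

**Lemma 10 (Amplification).** *For all $t$ and $s$ there is a gadget with $t$ terminals and $\mathrm{poly}(t,s)$ sites whose terminal law is pointwise within a factor $\exp(\pm2^{-s})$ of $\bar Q_{m_*}$, for some $m_*\in[m/2,(1+m)/2]$.*

*Proof.* **Construction.** Take a tree consisting of a hub and $t$ paths of $L$ nodes, called arms. It has $M=1+tL$ nodes. At each node place a copy of the gadget from the Fact, with $(t+2)g$ terminals and $\zeta=\min\{m,1-m\}/(6M)$. Join adjacent copies by $g$ links of coupling $+\beta$, using each terminal at most once and building all arms identically. The new terminals $\omega_1,\dots,\omega_t$ are one unused terminal from the last copy on each arm. We fix $L$ and $g$ below.

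Sum out all spins other than the linked terminals and $\omega$. Expand the factor $\rho\bar Q_m$ at each node $x$ as a sum over a phase $Y_x=\pm1$. Up to a constant, the weight of $\omega$ is $\sum_YW_Y(\omega)$, where

$$W_Y(\omega)=\sum_{\text{linked terminals}}\ \prod_x\rho_x(\tau_x)\,Q_{Y_xm}(\tau_x)\prod_{\text{links}}(1+\theta\tau\tau').$$

Write $W_+$ and $W_-$ for the two constant phase assignments. Each $\rho_x$ is even, so $W_-(\omega)=W_+(-\omega)$.

**Nonconstant phases.** The product $\prod_x\rho_x$ lies in $[1/2,2]$. Without it, $W_Y(\omega)$ would equal

$$\prod_{xy\text{ adjacent}}(1+\theta m^2Y_xY_y)^g\ \prod_{j=1}^t\frac{1+mY_{\mathrm{end}(j)}\omega_j}{2}.$$

A nonconstant $Y$ disagrees on at least one tree edge, so

$$\sum_{Y\text{ nonconstant}}W_Y(\omega)\le2^{M+2}\Bigl(\frac{1-\theta m^2}{1+\theta m^2}\Bigr)^g\Bigl(\frac{1+m}{1-m}\Bigr)^tW_+(\omega).$$

Some $g=O(M+s)$ makes this at most $2^{-s-2}W_+(\omega)$.

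**Forgetting within a phase.** Normalize the weights with $Y\equiv+1$ to a probability measure. Given the hub terminals, the arms are independent.

On one arm, let $R_0$ be the hub terminals linked to it, and let $R_j$ be the outgoing terminals of its $j$th copy. Thus $R_L$ is the new terminal. Summing out the incoming terminals of copy $j$ leaves a factor

$$a_j(R_{j-1})\,Q_m(R_j)\,(1\pm\zeta)$$

for a positive function $a_j$. Hence $R_0,\dots,R_L$ is a Markov chain. Its $j$th transition lies between $\frac{1-\zeta}{1+\zeta}\nu_j$ and $\frac{1+\zeta}{1-\zeta}\nu_j$, where the probability law $\nu_j$ is proportional to $Q_m(R_j)$ times the total weight of the rest of the arm given $R_j$. This law does not depend on $R_{j-1}$, and $\nu_L=Q_m$.

Each transition dominates $\nu_j/2$. The laws of $R_L$ under any two values of $R_0$ therefore differ by at most $2^{-L}$ in total variation. Let $m_*$ be the mean of $R_L$ when $R_0\equiv+1$. The last transition gives $|m_*-m|\le3\zeta$, so $m_*$ lies in the stated interval. In particular, $(1\pm m_*)/2\ge(1-m)/4$.

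For every value of the hub terminals, the conditional law of $\omega$ is thus within a factor $\bigl(1\pm2^{2-L}/(1-m)\bigr)^t$ of $Q_{m_*}$. Some $L=O(s+\log t)$ makes this factor $\exp(\pm2^{-s-2})$.

Combining the two estimates, $\sum_YW_Y$ is a constant multiple of $\bar Q_{m_*}$ up to a factor $\exp(\pm2^{-s-1})$. Normalization at most doubles the exponent. ∎

### 8.2 The Reduction

We assume one-way functions secure against polynomial-size circuits. These give a pseudorandom family $F_k:\{0,1\}^s\to\{0,1\}$ with keys $k\in\{0,1\}^s$ (Goldreich et al., 1986; Håstad et al., 1999). The map $(k,u)\mapsto F_k(u)$ has polynomial-size circuits, and no polynomial-size oracle circuit distinguishes $F_k$, for random $k$, from a uniformly random function with constant advantage.

**Theorem 11 (Hardness).** *Let $(\Delta-1)\tanh\beta>1$, and assume that such one-way functions exist. Then no polynomial-time algorithm learns hidden Ising models of maximum degree $\Delta$ and $|\beta_{uv}|\le\beta$ to expected total variation error $1/10$, with either a generator or an evaluator. This holds even if the graph is given, the external field is zero, and every site is either observed exactly or unobserved.*

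*Proof.* **Encoding the circuit.** Take a NAND circuit for $(k,u)\mapsto F_k(u)$, with one bit variable for each key bit, input bit and gate. Let $M=\mathrm{poly}(s)$ be the number of variables.

Give a gate with inputs $a,a'$ and output $1-z$ the penalty $aa'-2(a+a')z+3z$. This is zero if $z=aa'$ and at least one otherwise. Give the $j$th key variable $y_j$ the penalty $(y_j-k_j)^2$. The total penalty $\mathcal E$ is zero exactly on correct computations with key $k$, and is otherwise at least one.

Introduce a reference spin $Y_0$, and write bit $j$ as $(1-Y_0Y_j)/2$. Expanding each penalty separately gives

$$4\mathcal E=\text{const}-\sum_{e=jj'}\sigma_eY_jY_{j'},\qquad\sigma_e\in\{\pm1\},$$

where the sum is over a multigraph of polynomial size. The key affects only the signs.

**The hidden model.** Repeat each edge of the multigraph $T$ times. Replace every spin by a copy of the gadget of Lemma 10, with enough terminals. Realize each edge by a link of coupling $\sigma_e\beta$ between fresh terminals. For the reference spin, each input spin and the output spin, observe a *block* of $r$ further terminals, with $r$ odd. Leave all other sites unobserved. Call the observed law $p_k$. Its graph has maximum degree at most $\Delta$ and does not depend on $k$.

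Replacing every terminal law by $\bar Q_{m_*}$ changes $p_k$ by $O(M2^{-s})$ in total variation. After this replacement, the phases have law proportional to

$$\prod_{e=jj'}(1+\theta m_*^2\sigma_eY_jY_{j'})^T\ \propto\ e^{-4\beta_*T\mathcal E},\qquad\beta_*=\operatorname{artanh}(\theta m_*^2)\ge\theta m^2/4.$$

Given the phases, the observed spins are independent, with mean $m_*Y_j$ in block $j$. Some $T=O(M+s)$ makes $\Pr(\mathcal E>0)\le2^{-s}$, and all configurations with $\mathcal E=0$ are equally likely.

Hence $p_k$ is within $2^{-\Omega(s)}$ of the following law $D_F$, with $F=F_k$. Draw $u$ and $Y_0$ uniformly, encode $(u,F(u))$ as spins relative to $Y_0$, and emit the blocks. For a suitable $r=O(s)$, taking majorities in the blocks recovers $(u,F(u))$ except with probability $2^{-\Omega(s)}$. The model has $\mathrm{poly}(s)$ sites.

**The distinguisher.** Hard-wire the graph and the first $s$ bits of $m_*$. With oracle access to $F$, we can sample $D_F$ up to error $2^{-\Omega(s)}$. Run the learner on these samples, stopping it at its time bound. If $F=F_k$, the entire sample is within $o(1)$ of a sample from $p_k$ in total variation. The output therefore satisfies $\mathbb E\,d_{\rm TV}(p_k,\hat p)\le1/10+o(1)$.

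*Case 1: a generator.* Draw from $\hat p$ and decode a pair $(u,y)$. Accept if $u$ has not been queried and $F(u)=y$. A draw from $p_k$ passes this test with probability $1-o(1)$. The acceptance probability is thus at least $9/10-o(1)$ for $F=F_k$. For a random function it is at most $1/2$.

*Case 2: an evaluator.* Let $\iota$ negate the output block. Draw a new uniform $u$ and generate an observation $x$ encoding $(u,0)$, so that $\iota x$ encodes $(u,1)$. Guess the label whose observation has the larger value of $\hat p$, and accept if the guess equals $F(u)$.

Suppose $F=F_k$. The correctly labeled observation has law $D_F$, and the guess can be wrong only if this observation lies in $\mathcal B=\{x:\hat p(\iota x)\ge\hat p(x)\}$. Let $\mathcal G$ be the set of observations that decode to a correctly labeled pair. Then $p_k(\mathcal G)=1-o(1)$, and $\iota\mathcal G$ is disjoint from $\mathcal G$. Writing $\epsilon=d_{\rm TV}(p_k,\hat p)$,

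$$p_k(\mathcal B\cap\mathcal G)\le\hat p(\mathcal B\cap\mathcal G)+\epsilon\le\hat p(\iota\mathcal G)+\epsilon\le2\epsilon+o(1).$$

The acceptance probability is therefore at least $4/5-o(1)$. For a random function it is at most $1/2+o(1)$.

Either case contradicts pseudorandomness. ∎

A circuit that knows the key can sample $p_k$ to exponential accuracy. The obstacle is therefore finding a generator, since a small one exists.

### 8.3 The Threshold

**Theorem 12 (Sharp threshold).** *Fix $\Delta\ge3$, $\beta>0$ and $d\ge2$. Consider hidden Ising models on a given graph of maximum degree at most $\Delta$, with $|\beta_{uv}|\le\beta$ and arbitrary fields and channels.*

1. *If $(\Delta-1)\tanh\beta<1$, they are learnable in total variation in polynomial time, with both a generator and an evaluator.*
2. *If $(\Delta-1)\tanh\beta>1$, they are not learnable in polynomial time with either, provided that one-way functions secure against polynomial-size circuits exist.*

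*Proof.* Part 1 follows from Proposition 1(1) and Theorem 6. Part 2 is Theorem 11. ∎

## 9 Limitations and Discussion

**Scope.** Theorem 12 does not cover the critical case $(\Delta-1)\tanh\beta=1$. Its hard instances use unobserved sites and couplings of both signs, and restricted families remain learnable at lower temperatures. On the square lattice, for example, Proposition 1(2) and Theorem 6 cover ferromagnets up to $\beta_c\approx0.441$. The threshold over all graphs of degree four is $\operatorname{artanh}(1/3)\approx0.347$.

**Improper learning.** The output is an autoregressive model of the observations. It does not recover the hidden parameters, which are not identifiable under our assumptions.

**Size of the exponent.** The degree of the polynomial depends on the fixed parameters, and our bound on it grows very quickly with $\chi$. We make no claim of practical efficiency or of optimal sample complexity.

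**Relation to existing techniques.** Analytic continuation from a trivial model is due to Barvinok (2016), and the reduction of Taylor coefficients to connected subgraphs follows Patel and Regts (2017). Those works compute coefficients of a known model. We use only the supports of the coefficients and fit the rest from data.

The link between decay of correlations and absence of complex zeros goes back to Dobrushin and Shlosman (1987) on lattices. It was established through tree recursions by Liu et al. (2019) and Shao and Sun (2021), among others. Lemma 4 is a version for arbitrary bounded-degree graphs and alphabets. Revealing a sphere one site at a time is also used for sampling and counting by Anand and Jerrum (2022) and Chen et al. (2024).

The use of pseudorandom functions against distribution learners is due to Kearns et al. (1994). Risteski and Vuong (2026) prove hardness of learning to sample from fully observed Ising models beyond a spectral threshold. Lemma 10 is the step that brings cryptographic hardness down to the uniqueness threshold at fixed degree.

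## 10 Conclusions

Bounded susceptibility of a hidden field suffices for polynomial-time learning of its observed law. Any channels are allowed when the graph is given, and informative channels make the graph unnecessary. For hidden Ising models of bounded degree, the tree uniqueness threshold separates polynomial-time learning from cryptographic hardness.

Questions left open include the critical case, ferromagnets with arbitrary channels at low temperature, continuous observations, and whether a polynomial-time learner can use a number of samples nearly linear in $n$.
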